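# On the Limits of Cross-Subcarrier Precoding in Multi-Carrier MIMO Ad Hoc Networks with Finite Delay Spread

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-carrier MIMO (MC-MIMO) ad hoc networks are usually optimized with one transmit covariance per subcarrier, although joint precoding across subcarriers can align interference. We bound what joint precoding can achieve on multipath channels, whose subcarriers are dependent. We consider $K$ links with $N$ antennas per node and equal average gains. Each channel has $L$ i.i.d. Rayleigh taps, and precoding spans $J$ independent fading blocks. Codebooks are Gaussian and interference is treated as noise.

For any number $M\ge L$ of subcarriers and any SNR of at least 0 dB, we show that the ergodic rate region lies, up to absolute constant factors, between those of two interference-free systems. One serves $1+\sqrt{\ln(LJ)}/N$ links at a time, and the other serves $\sqrt K+\sqrt{\ln(LJ)}/N$. The bounds match when $\ln(LJ)\ge KN^2$ and differ by at most $O(\sqrt K)$ otherwise. As $K\to\infty$, a constant fraction of the interference-free sum rate is therefore attainable if and only if $LJ=\exp(\Omega(K^2N^2))$, however many subcarriers are used.

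**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design—*Wireless communications*

**General Terms:** Performance, Theory

**Keywords:** Ad Hoc Networks, MIMO, Multi-Carrier Systems, Interference Alignment

## 1. INTRODUCTION

MC-MIMO gives an ad hoc network two resources against interference: several antennas at each node and a large number of subcarriers. Liu, Hou, Shi, and Sherali [13] studied how to use both to maximize the weighted sum of link rates (the MWSR problem). They assign one covariance matrix to each link on each subcarrier, so that the dual problem splits into one subproblem per subcarrier.

This formulation excludes correlation across subcarriers, which can be very valuable [4]. Given enough independently fading subcarriers, interference alignment offers every link half of its interference-free rate at high SNR [3]. The sum rate then grows linearly in the number of links. It is thus natural to ask how much an MC-MIMO network can gain from joint precoding, and whether a finer division of the band increases that gain.

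The difficulties are the following:

- **Dependent Subcarriers:** All subcarrier gains are generated by $L$ taps, and $M$ may be far larger than $L$. Dependence can make interference easier to align, so a converse for independent fading does not carry over. The known bound for this model allows only one stream per link [22].
- **Many Streams:** Counting equations and unknowns settles the case of one carrier without symbol extensions [2, 20]. It fails across subcarriers, where the alignment equations can be highly redundant.
- **Finite SNR:** Interference need only be weakened, and streams may use very different powers. Arguments based on exact zero-forcing do not bound the rates.
- **Multiple Antennas:** MIMO channel matrices do not commute. It is not clear in advance whether the gain from frequency diversity multiplies the spatial gain.

### 1.1 Summary of Main Results

We use the equal-gain Rayleigh model of Section 2, with Gaussian codebooks, interference treated as noise, and SNR at least 0 dB.

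- We show that, with probability at least $1-1/(2K)$, every choice of covariances supports only $O(N\sqrt K+\sqrt{\ln(LJ)})$ effective streams per subcarrier. This holds simultaneously for all numbers of subcarriers, block lengths, and powers (Theorem 1). It yields an outer bound on the whole ergodic rate region (Theorem 2).
- We give a scheme that achieves the rates of $\Omega(\min\{KN,\,N+\sqrt{\ln(LJ)}\})$ interference-free streams per subcarrier, uniformly in the SNR (Theorem 3).
- When $\ln(LJ)\ge KN^2$, these results determine the optimal weighted sum rate within an absolute constant factor, for all weights. They also identify the diversity required for linear scaling (Corollary 1). The corresponding bounds on degrees of freedom hold for almost every $L$-tap channel (Corollary 2).

When $\ln(LJ)<KN^2$, we do not determine the order of the optimum. Our constants are not optimized, so the results describe scaling and are not numerical estimates for small networks.

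### 1.2 Paper Organization

Section 2 gives the model. Section 3 proves the outer bound. Section 4 presents the precoding scheme and compares the two bounds. Section 5 discusses related work, and Section 6 concludes.

## 2. NETWORK MODEL AND PROBLEM FORMULATION

We write $A^\dagger$ for the conjugate transpose of $A$, and $\|A\|$, $\|A\|_F$, $\|A\|_1$ for its operator, Frobenius, and nuclear norms. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Rates are in nats.

There are $K$ links, and each node has $N$ antennas. A frame consists of $J$ fading blocks. Each block has $T$ OFDM symbols on $M\ge L$ subcarriers, so a frame has $n=JTM$ *resource elements*.

In block $b$, the channel from transmitter $j$ to receiver $i$ has taps $G_{ij,\tau}\in\mathbb C^{N\times N}$, where $\tau=(b,l)$ and $0\le l<L$. All tap entries are i.i.d. $\mathcal{CN}(0,1/N)$. On $\mathbb C^n$, let $E_b$ be the projection onto block $b$, and let $Z$ be the diagonal matrix equal to $e^{-2\pi\mathrm i m/M}$ on subcarrier $m$. The channel over a frame is

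$$H_{ij}=\sum_\tau G_{ij,\tau}\otimes Z_\tau,\qquad Z_{(b,l)}=L^{-1/2}E_bZ^l. \tag{1}$$

Transmitter $i$ sends a circularly symmetric Gaussian vector with covariance $Q_i\succeq0$, of size $Nn\times Nn$. The covariances may depend on all taps in the frame and on shared randomness. The noise-plus-interference matrix, the SINR matrix, and the ergodic rate are

$$R_i=I+\sum_{j\ne i}H_{ij}Q_jH_{ij}^\dagger,\qquad \Gamma_i=R_i^{-1/2}H_{ii}Q_iH_{ii}^\dagger R_i^{-1/2},\qquad r_i=\frac1n\,\mathbb E\ln\det(I+\Gamma_i).$$

Given weights $w_i\ge0$, the problem is

$$\textbf{J-MWSR:}\quad\text{Maximize }\sum_{i=1}^Kw_ir_i\quad\text{subject to }\ \mathbb E\operatorname{Tr}Q_i\le\rho Nn,\ \ \forall i.$$

Here $\rho\ge1$ is the average SNR per receive antenna under uniform power allocation. Up to normalization, restricting each $Q_i$ to be block diagonal over resource elements gives the formulation of [13] with equal average gains. Let $\mathcal R$ be the set of nonnegative rate vectors dominated by those of feasible policies.

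We compare $\mathcal R$ with an ideal system that serves $\kappa$ links at a time without interference:

$$\mathcal T(\kappa)=\Big\{r\ge0:\ r_i\le Nt_i\ln(1+\rho/t_i)\text{ for some }t\in[0,1]^K\text{ with }\sum_it_i\le\kappa\Big\}.$$

The rate expression is zero when $t_i=0$. Replacing $t$ by $t/\beta$ shows that

$$\mathcal T(\beta\kappa)\subseteq\beta\,\mathcal T(\kappa)\qquad(\beta\ge1). \tag{2}$$

The two relevant values of $\kappa$ are

$$\kappa_-=1+\frac{\sqrt{\ln(LJ)}}N,\qquad\kappa_+=\sqrt K+\frac{\sqrt{\ln(LJ)}}N.$$

## 3. AN OUTER BOUND FOR J-MWSR

We measure the number of *effective streams* of link $i$ by

$$D_i=\sum_{\gamma}\min\{1,\gamma\},$$

where $\gamma$ runs over the eigenvalues of $\Gamma_i$.

In Section 3.1, we represent the channel by at most $8LJ$ virtual subcarriers. In Section 3.2, we show that interference on these is close to its mean, even for covariances adapted to the channel. Section 3.3 chooses the representation to suit the covariances and bounds $\sum_iD_i$. Section 3.4 converts this into a bound on rates. Throughout, we set

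$$\lambda=\sqrt K+\sqrt{\ln(8LJ)}/N\le C\kappa_+.$$

### 3.1 Virtual Subcarriers

Let $\{\varphi_a\}_{a\in\mathcal A}$ be unit vectors in $\mathbb C^{LJ}$. We call

$$G^a_{ij}=\sum_\tau\varphi_a(\tau)G_{ij,\tau}$$

the channel on *virtual subcarrier* $a$. For each $a$, its entries are i.i.d. $\mathcal{CN}(0,1/N)$. The correlation between $a$ and $a'$ is $\eta_{aa'}=\sum_\tau\varphi_a(\tau)\overline{\varphi_{a'}(\tau)}$.

*Definition 1.* A *dilation* is a family of $n\times n$ matrices $(A_a,B_a)_{a\in\mathcal A}$ such that

$$Z_\tau=\sum_a\varphi_a(\tau)B_a^\dagger A_a\qquad\text{for all }\tau. \tag{3}$$

Stack the $A_a$ vertically into $A$, and the $B_a$ into $B$. Let $I_a$ project $\bigoplus_a\mathbb C^n$ onto its $a$th summand. Then

$$H_{ij}=\mathbf B^\dagger\widehat G_{ij}\mathbf A,\qquad\mathbf A=I_N\otimes A,\quad\mathbf B=I_N\otimes B,\quad\widehat G_{ij}=\sum_aG^a_{ij}\otimes I_a. \tag{4}$$

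The dilated space has dimension $n|\mathcal A|$, which is too large to use in a dimension count. The next lemma shows that a suitable dilation has a cost governed by $n$ alone. For $n\times n$ matrices $x,y\succeq0$, put

$$\mathcal E(x,y)=\sum_\tau\operatorname{Tr}(yZ_\tau xZ_\tau^\dagger).$$

**LEMMA 1.** *There is a family of at most $8LJ$ unit vectors, depending only on $L$ and $J$, with the following property. For all $M,T$ and all $x,y\succ0$, some dilation satisfies*

$$\operatorname{Tr}(AxA^\dagger)=\operatorname{Tr}(ByB^\dagger)\le28\sqrt{n\,\mathcal E(x,y)}.$$

**PROOF.** The idea is that the powers of $Z$ form a block Hankel matrix of low rank, so its nuclear norm is controlled by its Frobenius norm.

Fix a block $b$. Put $W_l=y^{1/2}Z_{(b,l)}x^{1/2}$, $e_b=\sum_l\|W_l\|_F^2$, and $h=\lceil L/2\rceil$. Since $Z_{(b,u+v)}=L^{-1/2}Z^uE_bZ^v$, the block matrix

$$\mathbf W=\big((1+u)^{-1/4}\,W_{u+v}\,(1+v)^{-1/4}\big)_{0\le u,v<h}$$

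has rank at most $MT$. Also, $\sum_{u+v=l}((1+u)(1+v))^{-1/2}\le4$ for every $l$. Hence

$$\|\mathbf W\|_1\le\sqrt{MT}\,\|\mathbf W\|_F\le2\sqrt{MTe_b}. \tag{5}$$

Let $s$ range over the scales $h,\lfloor h/2\rfloor,\lfloor h/4\rfloor,\dots,1$. The intervals $[\lfloor s/2\rfloor,s)$ partition $[0,h)$. For each scale, put $\omega=e^{\pi\mathrm i/s}$ and

$$C_{s,\theta}=\frac1{2s}\sum_{0\le u,v<s}\omega^{-\theta(u+v)}W_{u+v},\qquad0\le\theta<2s.$$

Fourier inversion gives $\sum_\theta\omega^{\theta l}C_{s,\theta}=(l+1)W_l$ for $l<s$. Define $\psi_{s,\theta}(l)=\omega^{\theta l}/(l+1)$ on $[\lfloor s/2\rfloor,s)$, and zero elsewhere. Then $\|\psi_{s,\theta}\|\le2/\sqrt s$, and

$$W_l=\sum_{s,\theta}\psi_{s,\theta}(l)C_{s,\theta}\qquad(l<h).$$

Let $\mathbf W_s=(W_{u+v})_{0\le u,v<s}$. The $C_{s,\theta}$ are the diagonal blocks of $F\mathbf W_sF^{\mathsf T}$, where $F=(\omega^{-\theta u}/\sqrt{2s})_{\theta,u}\otimes I_n$ is an isometry. Therefore $\sum_\theta\|C_{s,\theta}\|_1\le\|\mathbf W_s\|_1$.

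Write the singular value decomposition of $\mathbf W$ as $\sum_k\sigma_kp_kq_k^\dagger$, and denote the blocks of the singular vectors by $p_k(u),q_k(u)$. Then

$$\|\mathbf W_s\|_1\le\frac12\sum_k\sigma_k\sum_{u<s}\sqrt{1+u}\,\big(\|p_k(u)\|^2+\|q_k(u)\|^2\big).$$

Each scale is at least twice the next, so $\sum_{s>u}s^{-1/2}\le3.5(1+u)^{-1/2}$. With (5), this gives

$$\sum_{s,\theta}\|\psi_{s,\theta}\|\,\|C_{s,\theta}\|_1\le7\|\mathbf W\|_1\le14\sqrt{MTe_b}.$$

For $l\ge h$, apply the same construction to the reversed sequence $W_{L-1-l}$. Its Hankel matrix also has rank at most $MT$, because $L-1-u-v=(h-1-u)+(L-h-v)$ with both terms nonnegative. Reverse the resulting vectors and set them to zero at indices below $h$. This can only reduce their norms.

We have used at most $8h\le8L$ vectors per block. Extend them by zero to the other blocks, discard zero vectors, and normalize. We obtain unit vectors $\varphi_a$ and matrices $C_a$ with

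$$y^{1/2}Z_\tau x^{1/2}=\sum_a\varphi_a(\tau)C_a,\qquad\sum_a\|C_a\|_1\le28\sum_b\sqrt{MTe_b}\le28\sqrt{n\,\mathcal E(x,y)}.$$

Finally, from a singular value decomposition $C_a=U\Sigma V^\dagger$, take $A_a=\Sigma^{1/2}V^\dagger x^{-1/2}$ and $B_a=\Sigma^{1/2}U^\dagger y^{-1/2}$. □

We fix this family $\{\varphi_a\}$ for the rest of the section.

### 3.2 Mixing of Interference

We use three standard facts. In the first two, $g$ is a vector with i.i.d. $\mathcal{CN}(0,1/N)$ entries.

- **(F1)** If $f$ is 1-Lipschitz, then $\Pr\{f(g)>\mathbb Ef(g)+s\}\le e^{-Ns^2}$. The same bound holds for the probability that $g$ is farther than $s$ from a closed set of probability at least $1/2$ [10].
- **(F2)** For any matrix $\Lambda$, the Hanson–Wright inequality [21] gives
$$\Pr\{|g^\dagger\Lambda g-\mathbb Eg^\dagger\Lambda g|>s\}\le C\exp\big(-c\min\{N^2s^2/\|\Lambda\|_F^2,\ Ns/\|\Lambda\|\}\big).$$
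- **(F3)** The unit ball of a normed space of real dimension $d$ has a $1/4$-net of size at most $9^d$. The norm of a sesquilinear map is at most twice its maximum on two such nets.

A *cross array* is a $KN\times KN$ matrix with $N\times N$ blocks $G_{ij}$ and zero diagonal blocks. It is *Gaussian* if its other entries are i.i.d. $\mathcal{CN}(0,1/N)$. We write $G^a$ for the cross array of virtual subcarrier $a$.

Let $\mathcal X$ be the space of block-diagonal matrices $X=\operatorname{diag}(X_1,\dots,X_K)$ with $N\times N$ blocks. For $X,Y\in\mathcal X$, define

$$\Psi(G,G';X,Y)=\operatorname{Tr}(Y^\dagger GXG'^\dagger),\qquad\mu(X,Y)=\frac1N\,\overline{\operatorname{Tr}Y}\,\operatorname{Tr}X.$$

Call a matrix *local* if its columns are orthonormal and each is supported on the antennas of a single node.

Suppose that $\|X\|_F,\|Y\|_F\le1$. Take blockwise singular value decompositions and sort the singular values in decreasing order. Let $X^{(p)}$ be the part of $X$ formed by singular values with indices in $[2^p,2^{p+1})$, and define $Y^{(q)}$ likewise. With $x_p=2^{p/2}\|X^{(p)}\|$ and $y_q=2^{q/2}\|Y^{(q)}\|$, we have

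$$x_p,y_q\le1,\qquad\sum_px_p^2\le2,\qquad\sum_qy_q^2\le2.$$

The left and right singular vectors of $X^{(p)}$ form local matrices $V_p,V_p'$. Those of $Y^{(q)}$ form local matrices $U_q,U_q'$. Then

$$|\Psi(G,G';X^{(p)},Y^{(q)})|\le x_py_q\,2^{-(p+q)/2}\,\|U_q^\dagger GV_p\|_F\,\|U_q'^\dagger G'V_p'\|_F. \tag{6}$$

Call $(p,q)$ *light* if $2^{p+q}\ge KN^2$, and *heavy* otherwise. This splits $\Psi$ into $\Psi_{\rm lt}+\Psi_{\rm hv}$.

**LEMMA 2.** *There is a closed set $\mathcal F$ of cross arrays, of Gaussian probability at least $1/2$, with the following property. For all $F,F'\in\mathcal F$, all cross arrays $G$, and all $X,Y$ in the Frobenius unit ball of $\mathcal X$,*

$$|\Psi_{\rm lt}(G,F;X,Y)|\le C\|G\|_F/\sqrt N, \tag{7}$$

$$|\Psi_{\rm hv}(F,F';X,Y)|\le C\sqrt K, \tag{8}$$

$$|\Psi(F,F;X,Y)-\mu(X,Y)|\le C\sqrt K. \tag{9}$$

**PROOF.** *Step 1: Compressions.* We claim that, with probability at least $0.9$, a Gaussian cross array $F$ satisfies

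$$\|U^\dagger FV\|_F^2\le C\Big(\frac{k_-k_+}N+\min\{Kk_-,\ k_++K^{1/4}k_+^{3/4}\}\Big) \tag{10}$$

for all local $U,V$, where $k_-\le k_+$ are their numbers of columns in increasing order.

By (F1) and (F3), $\|F\|\le C\sqrt K$ with probability at least $0.99$. This gives the bound $CKk_-$.

For the other bound, the number of ways to distribute $k$ columns among the nodes is at most $\binom{k+K}k\le\exp(k+4K^{1/4}k^{3/4})$. Once the distribution is fixed, a local matrix is, after reordering its columns, a block-diagonal contraction in a space of real dimension $2Nk$. Use (F3) with the operator norm on this space. For given column counts, there are at most $\exp(C(Nk_++K^{1/4}k_+^{3/4}))$ pairs of net points.

For each pair, $\|U^\dagger FV\|_F$ is 1-Lipschitz in $F$ and has mean at most $\sqrt{k_-k_+/N}$. Apply (F1) with $s^2=C(k_++K^{1/4}k_+^{3/4})$. For large $C$, the failure probability for the given counts is at most $e^{-10k_+}$. Summing over the counts proves the claim.

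*Step 2: Light and heavy parts.* Put $\omega_d=\min\{2^d/K,\ K/2^d\}^{1/4}$, so that $\sum_{d\ge0}\omega_d\le C$. In (10), use the first term of the minimum when $2^{|p-q|}\ge K$, and the second otherwise. For local matrices with at most $2^p$ and $2^q$ columns, we get

$$2^{-(p+q)/2}\|U^\dagger FV\|_F^2\le C\Big(\frac{2^{(p+q)/2}}N+\sqrt K\,\omega_{|p-q|}\Big). \tag{11}$$

On light pairs, the first term on the right dominates. Thus (6) gives

$$|\Psi_{\rm lt}(G,F;X,Y)|\le\frac C{\sqrt N}\sum_{p,q}x_py_q\|U_q^\dagger GV_p\|_F.$$

Since $\sum_{p,q}\|U_q^\dagger GV_p\|_F^2\le\|G\|_F^2$, Cauchy–Schwarz proves (7).

On heavy pairs, the right side of (11), viewed as a matrix in $(p,q)$, has row and column sums at most $C\sqrt K$. Its operator norm is therefore at most $C\sqrt K$. With (6), this proves (8).

*Step 3: The quadratic form.* Fix $X,Y$. Then $\Psi_{\rm lt}(F,F;X,Y)$ is the quadratic form of the operator

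$$F\mapsto\sum_{\rm light}Y^{(q)\dagger}FX^{(p)}.$$

The nonzero singular values of this operator are products of singular values of $X$ and $Y$ from light pairs. Its Frobenius norm is at most 1, and its operator norm is at most $1/(N\sqrt K)$. Compressing it to cross arrays increases neither.

Take a net of size $9^{2KN^2}$ for the unit ball of $\mathcal X$. By (F2) and a union bound, with probability at least $0.9$, the light part is within $C\sqrt K$ of its mean for all $X,Y$ in the net. The heavy part is bounded by (8), and its mean has absolute value at most

$$\frac1N\sum_{\rm heavy}\|X^{(p)}\|_1\|Y^{(q)}\|_1\le\frac1N\sum_{\rm heavy}x_py_q2^{(p+q)/2}\le C\sqrt K.$$

The full mean is $N^{-1}\sum_{i\ne j}\overline{\operatorname{Tr}Y_i}\operatorname{Tr}X_j$, which differs from $\mu(X,Y)$ by at most 1. So (9) holds on the net, and (F3) extends it to the ball. Let $\mathcal F$ consist of the arrays satisfying (9) and (10). □

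Some virtual subcarriers may lie outside $\mathcal F$. We cannot discard them, since a dilation may put all its weight there. We move each one slightly instead.

**LEMMA 3.** *With probability at least $1-1/(2K)$, there are arrays $F^a\in\mathcal F$ such that the following hold for all $a,a'\in\mathcal A$.*

*(a) $\|G^a-F^a\|_F\le2\lambda\sqrt N$.*

*(b) For all $X,Y\in\mathcal X$,*
$$|\Psi(F^a,F^{a'};X,Y)-\eta_{aa'}\mu(X,Y)|\le C\lambda\|X\|_F\|Y\|_F.$$

*(c) The direct channels split as $G^a_{ii}=\Theta^a_i+\Xi^a_i$, with $\|\Theta^a_i\|\le2\sqrt\lambda$ and $\sum_i\|\Xi^a_i\|_1\le8\lambda^{3/2}N$.*

**PROOF.** Note that $\lambda^2N^2\ge KN^2+\ln|\mathcal A|$. We show that each part adds at most $e^{-4K}$ to the failure probability. This suffices, as $3e^{-4K}\le1/(2K)$.

(a) Let $F^a$ be a nearest point of $\mathcal F$ to $G^a$, chosen as a measurable function of $G^a$. Apply (F1) and a union bound.

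(b) Write $G^a=\eta_{aa'}G^{a'}+W$. The array $W$ is independent of $G^{a'}$ and has independent centered Gaussian entries of variance at most $1/N$. Under (a),

$$F^a=\eta_{aa'}F^{a'}+W+\Delta,\qquad\|\Delta\|_F\le4\lambda\sqrt N.$$

Take $X,Y$ in the unit ball and suppress them from the notation. Then

$$\Psi(F^a,F^{a'})-\eta_{aa'}\Psi(F^{a'},F^{a'})=\Psi_{\rm lt}(W,F^{a'})+\Psi_{\rm lt}(\Delta,F^{a'})+\Psi_{\rm hv}(F^a,F^{a'})-\eta_{aa'}\Psi_{\rm hv}(F^{a'},F^{a'}).$$

By (7) and (8), the last three terms have absolute value at most $C\lambda$. Given $G^{a'}$, the first term is a centered Gaussian of variance at most $C/N^2$, again by (7). A union bound over the $|\mathcal A|^29^{4KN^2}$ choices of $a,a'$ and net points $X,Y$ bounds it by $C\lambda$. Now apply (9) and (F3).

(c) The matrix $G=\operatorname{diag}(G^a_{11},\dots,G^a_{KK})$ has $\mathbb E\operatorname{Tr}(G^\dagger G)^2=2KN$. By Markov's inequality and (F1), for every $a$ we can write $G=G'+G''$ in $\mathcal X$, with

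$$\operatorname{Tr}(G'^\dagger G')^2\le4KN,\qquad\|G''\|_F^2\le4\lambda^2N.$$

Split both matrices at the singular value $\sqrt\lambda$. The two small parts sum to a matrix of norm at most $2\sqrt\lambda$. The two large parts have total nuclear norm at most $4KN\lambda^{-3/2}+4\lambda^{3/2}N\le8\lambda^{3/2}N$. □

### 3.3 Bounding the Number of Streams

The event in Lemma 3 involves only the taps. The following bound therefore holds on one event for every way of dividing and using the band.

**THEOREM 1 (Stream Bound).** *With probability at least $1-1/(2K)$, for all $M,T$ and all $Q_1,\dots,Q_K\succeq0$,*

$$\frac1n\sum_{i=1}^KD_i\le C\big(N\sqrt K+\sqrt{\ln(LJ)}\big).$$

**PROOF.** Assume the conclusions of Lemma 3, and put $D=\sum_iD_i$. We will choose a dilation and measure its total load $S$. The direct links force $S$ to be large when $D$ is large. On the cross links, the mean interference is at least quadratic in $S$, while the deviation from that mean is at most linear in $S$.

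*Step 1: Filters.* Let $\Gamma_i'$ be $\Gamma_i$ with each eigenvalue $\gamma$ replaced by $\min\{1,\gamma\}$. Define

$$V_j=Q_j^{1/2},\qquad U_i=\sqrt\lambda\,R_i^{-1/2}(\Gamma_i')^{1/2}.$$

Since $U_i^\dagger R_iU_i=\lambda\Gamma_i'$, we have

$$\sum_{i\ne j}\|U_i^\dagger H_{ij}V_j\|_F^2\le\lambda D. \tag{12}$$

The singular values of $\lambda^{-1/2}U_i^\dagger H_{ii}V_i$ are $\sigma=\sqrt{\gamma\min\{1,\gamma\}}$. Hence

$$D_i=\sum_\sigma\min\{1,\sigma\}. \tag{13}$$

*Step 2: Choice of dilation.* For $\epsilon>0$, minimize over all dilations the function

$$\Phi(A,B)=\sum_j\ln\det(I+V_j^\dagger\mathbf A^\dagger\mathbf AV_j)+\sum_i\ln\det(I+U_i^\dagger\mathbf B^\dagger\mathbf BU_i)+\epsilon\big(\|A\|_F^2+\|B\|_F^2\big).$$

A minimizer exists, since $\Phi$ is coercive and the set of dilations is closed and nonempty. At a minimizer, set

$$X_j=V_j(I+V_j^\dagger\mathbf A^\dagger\mathbf AV_j)^{-1}V_j^\dagger,\qquad P_j=\mathbf AX_j\mathbf A^\dagger,$$

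$$Y_i=U_i(I+U_i^\dagger\mathbf B^\dagger\mathbf BU_i)^{-1}U_i^\dagger,\qquad P_i'=\mathbf BY_i\mathbf B^\dagger.$$

Let $\Pi_A,\Pi_B$ project onto the ranges of $A,B$. Both have rank at most $n$, and

$$X_j\preceq V_jV_j^\dagger,\quad Y_i\preceq U_iU_i^\dagger,\quad0\preceq P_j\preceq I_N\otimes\Pi_A,\quad0\preceq P_i'\preceq I_N\otimes\Pi_B. \tag{14}$$

Let $x$ and $y$ be the partial traces of $\sum_jX_j$ and $\sum_iY_i$ over the antenna factor. The load is

$$S=\sum_j\operatorname{Tr}P_j+\sum_i\operatorname{Tr}P_i'=\operatorname{Tr}(AxA^\dagger)+\operatorname{Tr}(ByB^\dagger).$$

As a function of $(A^\dagger A,B^\dagger B)$, $\Phi$ is concave, with gradient $(x+\epsilon I,y+\epsilon I)$ at the minimizer. For any other dilation $(\tilde A,\tilde B)$, it follows that

$$0\le\Phi(\tilde A,\tilde B)-\Phi(A,B)\le\operatorname{Tr}\big[(\tilde A^\dagger\tilde A-A^\dagger A)(x+\epsilon I)\big]+\operatorname{Tr}\big[(\tilde B^\dagger\tilde B-B^\dagger B)(y+\epsilon I)\big].$$

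Taking $(\tilde A,\tilde B)$ from Lemma 1 gives $S\le56\sqrt{n\,\mathcal E(x+\epsilon I,y+\epsilon I)}$. By (14), $x$ and $y$ are bounded independently of $\epsilon$. We may therefore fix $\epsilon$ so small that

$$S^2\le56^2\big(n\,\mathcal E(x,y)+(\lambda Nn)^2\big). \tag{15}$$

*Step 3: Direct links.* Split $\mathbf AV_i=V_i'+V_i''$ into the parts with singular values at most 1 and greater than 1. Split $\mathbf BU_i=U_i'+U_i''$ in the same way. Since $\min\{1,\sigma^2\}\le2\sigma^2/(1+\sigma^2)$,

$$\sum_i\big(\operatorname{rank}V_i''+\|V_i'\|_F^2+\operatorname{rank}U_i''+\|U_i'\|_F^2\big)\le2S. \tag{16}$$

By (4), $U_i^\dagger H_{ii}V_i$ differs from $U_i'^\dagger\widehat G_{ii}V_i'$ by a matrix of rank at most $\operatorname{rank}U_i''+\operatorname{rank}V_i''$. Weyl's inequalities and (13) give

$$D_i\le\operatorname{rank}U_i''+\operatorname{rank}V_i''+\lambda^{-1/2}\|U_i'^\dagger\widehat G_{ii}V_i'\|_1.$$

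Use the splitting in Lemma 3(c). The $\Theta$ part contributes at most $2\|U_i'\|_F\|V_i'\|_F\le\|U_i'\|_F^2+\|V_i'\|_F^2$ to the last term.

The matrices $U_i',V_i'$ are contractions whose ranges lie in those of $I_N\otimes\Pi_B$ and $I_N\otimes\Pi_A$. Summed over $i$, the $\Xi$ parts therefore contribute at most

$$\lambda^{-1/2}\sum_{a,i}\|\Xi_i^a\|_1\|\Pi_BI_a\Pi_A\|_1\le8\lambda N\sum_a\|\Pi_BI_a\|_F\|I_a\Pi_A\|_F\le8\lambda Nn.$$

Together with (16), this gives

$$D\le2S+8\lambda Nn. \tag{17}$$

*Step 4: Cross links.* For a family of cross arrays $F=(F^a)$, define $\widehat F_{ij}$ as in (4), and put

$$\mathcal L(F)=\sum_{i\ne j}\|P_i'^{1/2}\widehat F_{ij}P_j^{1/2}\|_F^2.$$

By (4), (12), and (14),

$$\mathcal L(G)=\sum_{i\ne j}\operatorname{Tr}(Y_iH_{ij}X_jH_{ij}^\dagger)\le\lambda D.$$

For the arrays of Lemma 3, (14) and part (a) give

$$\mathcal L(G-F)\le\sum_a\|G^a-F^a\|_F^2\operatorname{Tr}(I_a\Pi_A)\le4\lambda^2Nn.$$

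Consequently,

$$\mathcal L(F)\le2\lambda D+8\lambda^2Nn. \tag{18}$$

Next we bound $\mathcal L(F)$ from below. Let $\alpha,\alpha'$ range over the coordinates of $\bigoplus_a\mathbb C^n$, and let $a,a'$ be the summands containing them. Let $P^{\alpha\alpha'}\in\mathcal X$ collect the $N\times N$ blocks of $P_1,\dots,P_K$ at position $(\alpha,\alpha')$. Define $P'^{\alpha\alpha'}$ likewise. Expanding the traces gives

$$\mathcal L(F)=\sum_{\alpha,\alpha'}\Psi(F^a,F^{a'};P^{\alpha\alpha'},P'^{\alpha\alpha'}).$$

Apply Lemma 3(b) to each term. By (3), the main terms sum to

$$\frac1N\sum_{a,a'}\eta_{aa'}\operatorname{Tr}\big(B_{a'}yB_a^\dagger A_axA_{a'}^\dagger\big)=\frac{\mathcal E(x,y)}N.$$

By Cauchy–Schwarz and (14), the errors sum to at most

$$C\lambda\Big(\sum_j\|P_j\|_F^2\Big)^{1/2}\Big(\sum_i\|P_i'\|_F^2\Big)^{1/2}\le C\lambda S.$$

Using (17) and (18), we conclude that

$$\mathcal E(x,y)\le C\lambda N(S+\lambda Nn).$$

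Substitution into (15) gives $S^2\le C\lambda Nn(S+\lambda Nn)$, and so $S\le C\lambda Nn$. Now (17) gives $D\le C\lambda Nn$. □

### 3.4 From Streams to Rates

**THEOREM 2 (Outer Bound).** *In the model of Section 2, $\mathcal R\subseteq C\,\mathcal T(\kappa_+)$ for every $\rho\ge1$.*

**PROOF.** Fix a feasible policy and put $t_i=\mathbb ED_i/(Nn)\in[0,1]$. Outside the event of Theorem 1, we still have $\sum_iD_i\le KNn$. Hence $\sum_it_i\le C\kappa_+$.

Let $s_i=\operatorname{Tr}\Gamma_i^{1/2}$. Since $R_i\succeq I$, we have $s_i\le\|H_{ii}\|_F\sqrt{\operatorname{Tr}Q_i}$. As $\mathbb E\|H_{ii}\|_F^2=Nn$, Cauchy–Schwarz gives $\mathbb Es_i\le Nn\sqrt\rho$.

The eigenvalues $\gamma\le1$ contribute at most $D_i$ to $\ln\det(I+\Gamma_i)$. There are at most $D_i$ other eigenvalues, and for these we use $\ln(1+\gamma)\le2\ln(1+\sqrt\gamma)$. The function $d\ln(1+s/d)$ is jointly concave and increasing in both arguments. It follows that

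$$\ln\det(I+\Gamma_i)\le D_i+2D_i\ln(1+s_i/D_i).$$

Taking expectations and using $\rho\ge1$ and $t_i\le1$, we get

$$r_i\le Nt_i+2Nt_i\ln(1+\sqrt\rho/t_i)\le4Nt_i\ln(1+\rho/t_i).$$

Thus $r\in4\,\mathcal T(C\kappa_+)$, and (2) completes the proof. □

## 4. A JOINT PRECODING SCHEME

We now show that the diversity term in Theorem 2 is attained, up to a constant, at every SNR $\rho\ge1$. Section 4.1 describes the scheme, Section 4.2 bounds its rates, and Section 4.3 draws the consequences.

### 4.1 Main Idea

We activate $k$ links and use the monomial signal spaces of Cadambe and Jafar [3]. Multiplication by a cross gain raises the degree of a monomial by one, so all interference stays in a space at most twice as large as the signal space.

At finite SNR this alone is insufficient, because the desired signal may lie very close to the interference space. We therefore rescale the resource elements so that the projection onto the interference space has constant diagonal. The rescaling preserves alignment. It also lets a second-moment argument show that a constant fraction of the streams have gains bounded away from zero.

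### 4.2 Achievable Rates

**LEMMA 4.** *Let $L'=\max\{L,J\}$. Suppose that $k=1$ or $2kN\le\sqrt{\ln L'}$. For any $\rho'>0$, any $k$ links can transmit simultaneously with $\operatorname{Tr}Q_i\le\rho'Nn$ and ergodic rates at least $2^{-13}N\ln(1+\rho')$.*

**PROOF.** Suppose first that $k=1$, and take $Q_i=\rho'I$. A uniformly chosen eigenvalue of $H_{ii}^\dagger H_{ii}$ has mean 1 and second moment 2. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. This gives the claim.

Now let $k\ge2$. Each resource element carries $\nu=k(k-1)N^2$ cross gains among the active links. Put

$$v=\binom{2\nu}\nu,\qquad w=\binom{2\nu+1}\nu\le2v,\qquad m=2w.$$

The hypothesis gives $2m^2\le2^{4\nu+3}\le16^{k^2N^2}\le L'$.

*Step 1: Groups.* We form disjoint groups of $m$ resource elements that cover at least half of the frame. In each group, the correlation matrix $\Omega$ of a scalar channel gain will satisfy $\Omega\succeq I/2$.

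If $L'=J$, take the elements of each group from distinct blocks, so that $\Omega=I$. Otherwise, within each OFDM symbol, take $\lfloor M/m\rfloor$ interleaved groups with subcarrier spacing $\lfloor M/m\rfloor$. Distinct subcarriers $p,q$ of a group have circular distance at least $M/(2m)$. Hence

$$|\Omega_{pq}|\le\frac1{L\,|\sin(\pi(p-q)/M)|}\le\frac mL.$$

The off-diagonal absolute row sums are at most $m^2/L\le1/2$, as required.

*Step 2: Signal spaces.* Fix a group. Let $W$ be the $m\times w$ matrix obtained by evaluating, on its elements, all monomials of degree at most $\nu+1$ in the $\nu$ cross gains. Let $V$ consist of the $v$ columns of degree at most $\nu$. The gains have a joint density and the monomials are linearly independent. So every $w\times w$ minor of $W$ is almost surely nonzero.

By the Cauchy–Binet formula,

$$f(u)=\ln\det\big(W^\dagger\operatorname{diag}(e^{u_p})W\big)-\frac12\sum_pu_p=\ln\sum_{|\mathcal S|=w}|\det W_{\mathcal S}|^2\exp\Big(\sum_{p\in\mathcal S}u_p-\frac12\sum_pu_p\Big),$$

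where $W_{\mathcal S}$ consists of the rows in $\mathcal S$. This function is unchanged when a constant is added to all $u_p$. It tends to infinity as $\max_pu_p-\min_pu_p\to\infty$. It therefore has a minimizer $u$.

Put $\Delta=\operatorname{diag}(e^{u_p/2})$, and let $\Pi_W,\Pi_V$ project onto the ranges of $\Delta W,\Delta V$. The condition $\nabla f(u)=0$ says that $(\Pi_W)_{pp}=1/2$ for all $p$.

Each active transmitter uses the covariance $\rho'I_N\otimes\Pi_V$ on the group, independently across groups. Every scalar cross channel is diagonal, and it maps the range of $\Delta V$ into that of $\Delta W$. The projection $I_N\otimes(I-\Pi_W)$ thus removes all interference.

*Step 3: Direct gains.* The remaining channel on the group is

$$O=\big(I_N\otimes(I-\Pi_W)\big)H_{ii}\big(I_N\otimes\Pi_V\big).$$

The direct channel is independent of both projections. Write $\circ$ for the entrywise product. By the Schur product theorem,

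$$\mathbb E\operatorname{Tr}(O^\dagger O)=N\,\mathbb E\operatorname{Tr}\big((I-\Pi_W)(\Omega\circ\Pi_V)\big)\ge\frac N2\,\mathbb E\sum_p(I-\Pi_W)_{pp}(\Pi_V)_{pp}=\frac{Nv}4.$$

Since $\mathbb E(H_{ii}^\dagger H_{ii})^2=2I$, we also have

$$\mathbb E\operatorname{Tr}(O^\dagger O)^2\le\mathbb E\operatorname{Tr}\big((I_N\otimes\Pi_V)(H_{ii}^\dagger H_{ii})^2\big)=2Nv.$$

Apply Paley–Zygmund to a uniformly chosen eigenvalue of $O^\dagger O$ on the $Nv$-dimensional signal space. On average, at least $Nv/128$ eigenvalues are $1/8$ or larger. There are at least $n/(2m)$ groups, and $v/m\ge1/4$. Therefore

$$r_i\ge2^{-10}N\ln(1+\rho'/8)\ge2^{-13}N\ln(1+\rho').\qquad\square$$

**THEOREM 3 (Inner Bound).** *In the model of Section 2, $2^{-16}\,\mathcal T(\kappa_-)\subseteq\mathcal R$.*

**PROOF.** Take

$$k=\min\Big\{K,\ \max\big\{1,\lfloor\sqrt{\ln L'}/(2N)\rfloor\big\}\Big\}.$$

Any $t\in[0,1]^K$ with $\sum_it_i\le k$ is a convex combination of indicator vectors of sets of at most $k$ links. Activate a random set accordingly, and give link $i$ the power $\rho'=\rho/t_i$ when it is active. Lemma 4 allows unequal powers, because its receivers remove all interference. Thus $2^{-13}\mathcal T(k)\subseteq\mathcal R$.

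Since $\ln L'\ge\frac12\ln(LJ)$, we have $k\ge\min\{K,\kappa_-/8\}$. The theorem follows from (2). □

### 4.3 Optimality

**COROLLARY 1.** *In the model of Section 2, the following hold.*

*(a) If $\ln(LJ)\ge KN^2$, then for all nonnegative weights the value of J-MWSR is within an absolute constant factor of the concave program*

$$\max\Big\{N\sum_iw_it_i\ln(1+\rho/t_i):\ t\in[0,1]^K,\ \sum_it_i\le\kappa_-\Big\}.$$

*In particular, the optimal sum rate is $\Theta\big(s\ln(1+KN\rho/s)\big)$, where $s=\min\{KN,\sqrt{\ln(LJ)}\}$.*

*(b) Consider any sequence of networks with $K\to\infty$, in which the other parameters may vary. The optimal sum rate is $\Omega(KN\ln(1+\rho))$ if and only if $\ln(LJ)=\Omega(K^2N^2)$.*

*(c) Restricting J-MWSR to per-subcarrier covariances, with time sharing allowed, loses at most a factor $C\kappa_+$, whatever the value of $M$.*

**PROOF.** (a) Here $\kappa_+\le2\kappa_-$, so Theorems 2 and 3 match by (2). With equal weights, concavity shows that equal $t_i$ are optimal.

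(b) Put $t_\pm=\min\{1,\kappa_\pm/K\}$. For $0<t\le1\le\rho$,

$$t\ln(1+\rho)\le t\ln(1+\rho/t)\le t\ln(1+\rho)+t\ln(1/t)\le3\sqrt t\,\ln(1+\rho).$$

The optimal sum rate divided by $KN\ln(1+\rho)$ therefore lies between $ct_-$ and $C\sqrt{t_+}$. As $K\to\infty$, each of these stays bounded away from zero exactly when $\sqrt{\ln(LJ)}/(KN)$ does.

(c) The scheme with $k=1$ uses per-subcarrier covariances and achieves $c\,\mathcal T(1)$. Apply Theorem 2 and (2). □

At high SNR, the Rayleigh assumption can be removed. Call $(d_1,\dots,d_K)$ *feasible* if there are $U_i,V_i\in\mathbb C^{Nn\times d_i}$ such that $U_i^\dagger H_{ij}V_j=0$ for $i\ne j$ and each $U_i^\dagger H_{ii}V_i$ is invertible. The number of *linear degrees of freedom*, $\mathrm{DoF}$, is the maximum of $\sum_id_i/n$ over feasible tuples.

**COROLLARY 2.** *For Lebesgue-almost every choice of taps in (1), and for all $M\ge L$ and $T\ge1$,*

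$$c\min\big\{KN,\ N+\sqrt{\ln(LJ)}\big\}\le\mathrm{DoF}\le C\big(N\sqrt K+\sqrt{\ln(LJ)}\big).$$

**PROOF.** Fix $M,T$ and $(d_i)$. Regard the entries of $U_i^\dagger$ and $V_i$ as complex unknowns. By Chevalley's theorem, the set of taps for which $(d_i)$ is feasible is constructible. Either this set or its complement therefore has measure zero.

Suppose that $(d_i)$ is feasible. Taking $Q_j=\beta V_jV_j^\dagger$ with $\beta$ large gives $D_i\ge d_i$. So a tuple violating the upper bound is infeasible throughout the event of Theorem 1. That event has positive measure, and hence the tuple is infeasible almost everywhere.

In the scheme of Lemma 4, the expected total rank of the interference-free channels is at least $2^{-10}kNn$. Some tuple with at least this sum is therefore feasible with positive probability, and hence almost everywhere. Take $k$ as in Theorem 3.

There are only countably many choices of $M,T,(d_i)$, which completes the proof. □

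## 5. RELATED WORK

Liu et al. [13] developed dual and online algorithms for MWSR with per-subcarrier covariances. Cadambe and Jafar introduced the monomial alignment scheme [3] and showed that parallel interference channels need not be separable [4]. Özgür and Tse [16] reduced the diversity sufficient for linear scaling to order $2^{K^2}$. Nazer et al. [15] obtained alignment at finite SNR by pairing fading states. In a finite-field model, Johnson et al. [8] traded rate for delay by time sharing among subnetworks, as we do in Theorem 3. Krishnasamy et al. [9] studied scaling at fixed power when precoding is confined to a single symbol.

On the converse side, Bresler et al. [2] and Razaviyayn et al. [20] showed that a symmetric single-carrier network without symbol extensions has fewer than $2N$ linear degrees of freedom. For $K\ge4$ single-antenna links and $L$ independent channel uses, Li and Özgür [12] proved the bound $\frac K2\big(1-\frac1{11\sqrt L}\big)$, with refinements, and asked whether exponential diversity is necessary.

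For multipath channels, Grokop et al. [7] showed that the particular scheme of [3] needs very large bandwidth. The work closest to ours is that of Sun and Luo [22]. For dependent extensions, including the $L$-tap model, they bounded the single-antenna degrees of freedom by $\sqrt{5K/4}$ when each link sends one stream, and gave a MIMO analogue. They named the case of arbitrarily many streams as their eventual goal. Corollary 2 bounds that case for $L$-tap channels, and Theorem 2 bounds the rates at finite SNR.

Several of our tools adapt known ideas. The light and heavy pairs in Lemma 2 follow Kahn and Szemerédi [6]. Lemma 3(b) is related to Pisier's construction of exponentially many separated quantum expanders [19]; we need a quantitative version for correlated Gaussian arrays. Lemma 1 is a finite, matrix-valued relative of Peller's description of nuclear Hankel operators [18] and Pekarskii's Bernstein inequality for rational functions [17]. The rescaling in Lemma 4 is the radial isotropic position of Barthe [1] and Forster [5]. The same idea motivates the minimization over dilations in Theorem 1.

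Two restrictions of our model cannot simply be dropped. Lattice signaling achieves $K/2$ degrees of freedom on almost every constant single-antenna channel [14], so our bounds are not bounds on Shannon capacity. Linear scaling is also possible when the direct channels have more taps than the cross channels [11].

## 6. CONCLUSION

We bounded the rate region of joint Gaussian precoding in equal-gain MC-MIMO networks with Rayleigh multipath fading and interference treated as noise. The bounds hold at every SNR of at least 0 dB, and they depend on the number of independent taps but not on the number of subcarriers. They determine the region within an absolute constant factor when $\ln(LJ)\ge KN^2$. They also show that linear scaling in the number of links requires diversity exponential in $K^2N^2$, and that such diversity suffices. The correct dependence on $K$ at lower diversity remains open, as does the case of widely differing path losses.
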